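# A Short Proof of the Sensitivity-Set Property of Bayesian Belief Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A posterior probability computed from a Bayesian belief network often depends on only part of the network's conditional probabilities. Coupé and Van der Gaag showed that it is unaffected by those of the nodes outside a graphically defined *sensitivity set*. In this paper, we give a short, self-contained proof of this property. We collect the nodes that can be reached by open chains from the auxiliary predecessors of the excluded nodes, and show that their factors sum to a single number, which cancels upon conditioning. The proof uses neither the soundness of d-separation nor its translation into undirected separation. It covers all networks of finite-valued variables, including those with zero probabilities, provided that the observations have positive probability before and after variation.

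## 1 Introduction

Bayesian belief networks are a standard tool for reasoning under uncertainty [Pearl, 1988]. A network describes a joint probability distribution by an acyclic digraph and a table of conditional probabilities for each node. The entries of these tables are usually estimates, and a user will want to know how far errors in them carry over to the output. A *sensitivity analysis* answers this question by changing the entries and following the response of a probability of interest.

Much of this work can be avoided by looking at the digraph. Coupé and Van der Gaag associate a *sensitivity set* with a node of interest and a set of observed nodes. Their main result, Proposition 3.11 of [Coupé & Van der Gaag, 2002], is that the tables of the nodes outside this set have no effect on the probability of interest. Their proof divides these nodes into three classes, shows that the classes are exhaustive, and gives a calculation for each. A shorter argument treats the tables as random variables and invokes the soundness of d-separation [Geiger *et al.*, 1989], but it leaves the work to that theorem.

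In this paper, we prove the result directly from the product formula, for finite-valued variables and observations of positive probability. The idea is to follow chains from the tables that are varied, and to leave the side of the node of interest untouched. The graphical part of the proof then consists of extending a chain by one arc. The numerical part consists of summing out nodes without observed descendants and cancelling one factor.

Section 2 fixes the notation, and Section 3 contains the complete proof. In Section 4, we add the brief derivation of the functional relations that accompany the result. Section 5 compares our proof with earlier ones and credits the ideas taken from them. Section 6 concludes.

## 2 Belief networks and d-separation

Let $G=(V(G),A(G))$ be a finite acyclic digraph. We write $\pi_G(V_i)$ for the set of immediate predecessors of a node $V_i$, and $\sigma^*_G(V_i)$ for the set consisting of $V_i$ and its descendants. The *tail* of an arc $V_i\to V_j$ is $V_i$. A *chain* is a sequence of distinct nodes in which consecutive nodes are joined by an arc of either direction. An inner node of a chain is *head-to-head* if both of its arcs on the chain point towards it.

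**Definition 2.1** *A chain is* blocked *by a set of nodes $O$ if*

- *one of its two ends is in $O$, or*
- *one of its inner nodes is in $O$ and is not head-to-head, or*
- *one of its head-to-head nodes $V_i$ has $\sigma^*_G(V_i)\cap O=\varnothing$.*

*Two nodes are* d-separated *by $O$ if all chains between them are blocked by $O$.*

We use d-separation as a purely graphical notion and assume nothing about its probabilistic meaning.

**Definition 2.2** *A* Bayesian belief network *on $G$ gives each node $V_i$ a finite set of values and a* table *$p(V_i\mid\pi_G(V_i))$ of non-negative numbers, which sum to one over $V_i$ for each combination of values of $\pi_G(V_i)$. Its distribution is*

$$\Pr(V(G))=\prod_{V_i\in V(G)}p(V_i\mid\pi_G(V_i)).$$

From now on, we fix a set $O\subseteq V(G)$ of observed nodes with observations $o$, and a node of interest $V_r$ with a value $v_r$. We put

$$\mathit{An}=\{V_i\in V(G):\sigma^*_G(V_i)\cap O\neq\varnothing\}.$$

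This set contains $O$, and it contains the predecessors of each of its members.

For $W\subseteq V(G)$, let

$$f_W=\prod_{V_i\in W}p(V_i\mid\pi_G(V_i))\,\Big|_{O=o}$$

be the product of the tables of $W$ with the observations filled in. The variables of $f_W$ are the unobserved nodes that belong to $W$ or have an immediate successor in $W$. We write $\sum_W$ for summation over all combinations of values of the *unobserved* nodes in $W$; if there are no such nodes, the sum has a single term. With $I$ denoting the indicator of $V_r=v_r$, we have

$$\Pr(o)=\sum_{V(G)}f_{V(G)},\qquad \Pr(v_r\wedge o)=\sum_{V(G)}I\cdot f_{V(G)}.\tag{1}$$

## 3 Uninfluential probabilities

We begin with the sensitivity set of [Coupé & Van der Gaag, 2002].

**Definition 3.1** *Let $G^*$ be obtained from $G$ by adding, for each node $V_i$, a new unobserved node $X_i$ and an arc $X_i\to V_i$. The* sensitivity set *$\mathit{Sen}(V_r,O)$ consists of the nodes $V_i$ whose auxiliary predecessor $X_i$ is not d-separated from $V_r$ by $O$ in $G^*$.*

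If chains were allowed to repeat nodes, the sensitivity set could only grow. Our result therefore holds under that convention as well.

The proof is built on one further set of nodes.

**Definition 3.2** *A chain in $G^*$ is* open *if each of its arcs has an unobserved tail and each of its head-to-head nodes is in $\mathit{An}$. The* reached set *$R$ consists of the nodes of $G$ that are the end of an open chain starting at some $X_s$ with $V_s\notin\mathit{Sen}(V_r,O)$.*

An open chain may end at an observed node, and every initial segment of an open chain is open. The set $R$ is determined by $G$, $O$ and $V_r$ alone. A small network will serve to illustrate the argument.

**Example 3.3** Let $G$ have the arcs

$$V_1\to V_2\to V_3\to V_4\to V_6\leftarrow V_5\qquad\text{and}\qquad V_3\to V_7\leftarrow V_5.$$

Let $V_3$ be the node of interest and let $O=\{V_2,V_4,V_6\}$. All nodes except $V_7$ are in $\mathit{An}$. The sensitivity set is $\{V_3,V_4\}$, and the reached set is $R=\{V_1,V_2,V_5,V_6,V_7\}$. Three arcs join $R$ to the rest of $G$. Two of them, $V_2\to V_3$ and $V_4\to V_6$, have an observed tail. The third, $V_3\to V_7$, enters $R$ at a node outside $\mathit{An}$. □

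Our first lemma shows that arcs can cross the boundary of $R$ in these two ways only.

**Lemma 3.4** *Let $V_r\notin O$. Then $R$ contains every node of $G$ outside $\mathit{Sen}(V_r,O)$, and $V_r\notin R$. Moreover, for every arc $V_i\to V_j$ of $G$ with $V_i\notin O$:*

*(a) if $V_i\in R$, then $V_j\in R$;*

*(b) if $V_j\in R\cap\mathit{An}$, then $V_i\in R\cap\mathit{An}$.*

**Proof.** Let $V_s\notin\mathit{Sen}(V_r,O)$. The chain $X_s\to V_s$ is open, so $V_s\in R$. An open chain with unobserved ends is not blocked, because an inner node that is not head-to-head is the tail of an arc of the chain. Hence no open chain joins $X_s$ to $V_r$, and $V_r\notin R$.

For (a) and (b), take an open chain witnessing that the given end of the arc is in $R$. If the other end lies on this chain, stop the chain there. Otherwise, append the arc. Its tail is unobserved, and the only node that can become head-to-head is $V_j$ in case (b), which is in $\mathit{An}$. Either way, an open chain reaches the other end. In case (b), $V_i$ is also in $\mathit{An}$, as a predecessor of $V_j$. □

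The second lemma is the familiar removal of barren nodes [Shachter, 1986], applied to part of the product.

**Lemma 3.5** *For every $W\subseteq V(G)$, we have $\sum_W f_W=\sum_{W\cap\mathit{An}}f_{W\cap\mathit{An}}$.*

**Proof.** If $W\setminus\mathit{An}$ is not empty, then by acyclicity it contains a node $V_i$ with no successor in $W\setminus\mathit{An}$. Since $V_i\notin\mathit{An}$, this node is unobserved and has no successor in $\mathit{An}$ either. It therefore occurs in $f_W$ only in its own table, which sums to one over $V_i$. Remove $V_i$ from $W$ and repeat. □

The main result now follows by a single cancellation.

**Proposition 3.6** *Consider two Bayesian belief networks with the same digraph $G$, the same sets of values, and the same tables for the nodes in $\mathit{Sen}(V_r,O)$. If $\Pr(o)>0$ in both networks, then $\Pr(v_r\mid o)$ is the same in both.*

**Proof.** If $V_r\in O$, then $\Pr(v_r\mid o)$ is $0$ or $1$, as dictated by $o$. So let $V_r\notin O$ and put $S=V(G)\setminus R$. By Lemma 3.4, we have $V_r\in S\subseteq\mathit{Sen}(V_r,O)$.

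Take either network. By Lemma 3.4(b), all variables of $f_{R\cap\mathit{An}}$ lie in $R\cap\mathit{An}$. By Lemma 3.5, therefore,

$$k=\sum_R f_R=\sum_{R\cap\mathit{An}}f_{R\cap\mathit{An}}$$

is a number that does not depend on the values of the unobserved nodes in $S$. By Lemma 3.4(a), no variable of $f_S$ lies in $R$. Substituting $f_{V(G)}=f_S\cdot f_R$ in (1) and summing over $R$ first thus gives

$$\Pr(o)=k\sum_S f_S,\qquad\Pr(v_r\wedge o)=k\sum_S I\cdot f_S.$$

Since $\Pr(o)>0$, we may divide and obtain

$$\Pr(v_r\mid o)=\frac{\sum_S I\cdot f_S}{\sum_S f_S}.\tag{2}$$

The right-hand side involves only tables of nodes in $S$, on which the two networks agree. □

In the terminology of Coupé and Van der Gaag, the proposition says that $\Pr(v_r\mid o)$ is *algebraically independent* of the conditional probabilities of every node outside the sensitivity set. This is their Proposition 3.11. As stated here, it allows all these tables to be replaced at the same time.

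**Example 3.7** In the network of Example 3.3, let $v_2$, $v_4$ and $v_6$ be the observed values. The only table in $f_R$ that mentions $V_3$ is that of $V_7$, and it sums to one. This leaves

$$k=\sum_{\{V_1,V_5\}}p(V_1)\,p(v_2\mid V_1)\,p(V_5)\,p(v_6\mid v_4\wedge V_5),$$

and (2) reads

$$\Pr(v_3\mid o)=\frac{p(v_3\mid v_2)\,p(v_4\mid v_3)}{\sum_{\{V_3\}}p(V_3\mid v_2)\,p(v_4\mid V_3)}.$$

The three classes of Coupé and Van der Gaag are here $\{V_1,V_2\}$, $\{V_5,V_6\}$ and $\{V_7\}$. All three are absorbed in $k$. □

## 4 Functional relations

Coupé and Van der Gaag also describe how the probability of interest responds to a single entry $x=p(v_s\mid\pi')$ in the table of a node $V_s$ (their Propositions 4.1 and 4.3 and Corollary 4.5; see also [Castillo *et al.*, 1997]). We include these results for completeness. The reasoning in this section is essentially theirs.

As $x$ ranges over $[0,1]$, the other entries for the same combination $\pi'$ of predecessor values keep fixed proportions. That is, $p(v\mid\pi')=(1-x)\lambda_v$ for $v\neq v_s$, where the $\lambda_v$ are non-negative constants with sum one. All remaining entries are held fixed.

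**Proposition 4.1** *Under this variation, there are constants $a,b,c,d$ such that*

$$\Pr(v_r\mid o)=\frac{a\cdot x+b}{c\cdot x+d}$$

*for all $x$ with $\Pr(o)>0$. If $\sigma^*_G(V_s)\cap O=\varnothing$, and in particular if $O=\varnothing$, we can take $c=0$, so that the relation is linear.*

**Proof.** Each product in (1) contains exactly one entry of the table of $V_s$, and that entry is a polynomial of degree at most one in $x$. The same then holds for both sums. If $V_s\notin\mathit{An}$, Lemma 3.5 with $W=V(G)$ gives $\Pr(o)=\sum_{\mathit{An}}f_{\mathit{An}}$, in which $x$ does not occur. □

## 5 Previous work

The question of which tables are needed for a query goes back to [Shachter, 1988]. We discuss three known routes to Proposition 3.6, indicating what our proof takes from each and which steps it avoids.

Coupé and Van der Gaag build their sensitivity set on ideas from [Spiegelhalter, 1989] and [Laskey, 1995]. Their proof comprises a partition lemma, a special ordering of the nodes, and three lemmas that each eliminate one class of nodes. We have kept their two numerical operations, summing out and cancelling, but we need neither the partition nor the ordering. This also removes a small gap. Their Definition A.2 asks for a topological ordering in which the sensitivity set precedes their second class, and such an ordering need not exist. In the digraph $V_r\to V_1\leftarrow V_2$ with $O=\{V_1,V_2\}$, the node $V_1$ is in the sensitivity set, while its predecessor $V_2$ is in the second class.

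The criterion with auxiliary predecessors already appears in [Geiger *et al.*, 1989]. There, each auxiliary node is read as a random variable that selects a table, and the conclusion is drawn from the soundness of d-separation [Verma & Pearl, 1988]. The correctness proof of the Bayes-ball algorithm [Shachter, 1998], which also exploits deterministic nodes, rests on a version of the same theorem. Our open chains are the active trails of Geiger *et al.*, allowed to end at an observed node, and the rules in Lemma 3.4 resemble the steps of their reachability algorithm. In those papers, reachability computes a set whose probabilistic meaning is supplied by the soundness theorem. In our proof, the closure properties of the reached set give the factorisation directly, and no distribution on the auxiliary nodes is needed.

The shortest self-contained route that we know of, and the closest to ours, passes through undirected separation. One first restricts the digraph to the observed nodes, the nodes to be separated, and their ancestors. One then forms the moral graph [Lauritzen *et al.*, 1990], or deletes the arcs leaving observed nodes [Darwiche, 2009], and splits the product along the resulting separation. This route requires a proof that d-separation implies separation in the new graph. The difficulty is that a head-to-head node may have survived as an ancestor of $V_r$ without having an observed descendant. For example, take $V_1\to V_2\leftarrow V_3\to V_r$ together with a long directed path from $V_2$ to $V_r$, and no observations. Even the shortest chain from $X_1$ to $V_r$ in the pruned digraph is then blocked. The proof has to choose a suitable node of the chain, reroute the chain from there, and check that the result is an unblocked chain.

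Later treatments retain this step or start beyond it. The proof in [Chernozhukov *et al.*, 2024, Section 7.C], which follows lecture notes of N.L. Zhang, splits the product in two and distinguishes cases according to the set of which a node is an ancestor. In [Fritz & Klingler, 2022], separation is defined by connectedness, and agreement with the chain definition is a separate proposition. The short diagrammatic proof in [Di Guardia *et al.*, 2026] starts from an adaptation of Darwiche's reformulation.

These works address general conditional independence, which is more than Proposition 3.6 requires. Our chains start at auxiliary nodes, which have no ancestors, and we sum out nodes only within $R$. The ancestors of $V_r$ thus never have to be identified. As a result, there is no moral or pruned graph, no equivalence between two notions of separation, and no rerouting. In their place stands the one-arc extension in Lemma 3.4.

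## 6 Conclusions

We have proved that, for finite-valued variables and observations of positive probability, a posterior probability of a Bayesian belief network is determined by the tables of the nodes in its sensitivity set. The proof uses one set of reached nodes, two closure properties of that set, and the fact that conditional probabilities sum to one. It relies on no earlier theorem about belief networks, and so the result can be presented directly after the definitions.
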